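# An Asymptotically Exact Formula for the Central Weight Distribution of Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an asymptotically exact formula for the number $A_w$ of codewords of weight $w$ in a polar code. It holds on an interval of linear length around $n/2$, and we determine the largest such interval. Let $W$ be any binary memoryless symmetric channel with capacity in $(0,1)$. Consider $(n,k)$ polar codes for $W$ with limiting rate $R>0$ and Bhattacharyya threshold $\exp(-n^{\beta+o(1)})\le 1/2$. This covers Arıkan's codes at every positive rate below capacity, as well as the usual capacity-achieving sequences. We prove that for some $\kappa>0$,
$$A_w=\Big(1+(-1)^{w/2}2^{-t}+O(n^{-\kappa})\Big)\,2^{k-n+1}\binom nw$$
for all even $w$ with $|1-2w/n|\le\theta_0$, provided that $\theta_0<\theta^*=\min\{2^R-1,\ \chi(W)^{1/(1-\beta)}\}$. Here $t$ counts the complementary pairs of information indices, and $\chi(W)$ is the second moment of the soft output of $W$. For every $\theta_0>\theta^*$, the formula fails by a superpolynomial factor at infinitely many lengths. The main step is to show that the dual weight enumerating function tends to 1 on $[0,\theta^*)$.

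## I. Introduction

The weight distribution $(A_0,\dots,A_n)$ of a binary code lists how many codewords have each Hamming weight. For polar codes [1], Yao, Fazeli and Vardy [2] gave a deterministic algorithm that computes it exactly, and used it to reach length 128. That algorithm takes exponential time, so it leaves open what the weight distribution of a long polar code looks like.

The natural guess is the binomial distribution of a random code. However, polar codes satisfy many parity checks of weight $O(\log n)$, so the classical arguments based on a large dual distance do not apply. In this paper we find the range of weights in which the guess is correct.

### A. Related Prior Work

The algorithm of [2] has been accelerated in [3], [4]. Closed formulas are known at the minimum weight [5], and for certain weights up to twice the minimum; see the survey [6]. There are also probabilistic estimates [7] and averages over random pre-transformations [8]. We know of no earlier result that gives $A_w$ within a factor $1+o(1)$ at linear weights for polar codes of constant rate.

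Binomial approximations go back to Sidel'nikov's work on BCH codes of rate tending to 1 [9]. Krasikov and Litsyn [10] bounded the range of binomiality in terms of the dual distance. The closest work to ours is by Samorodnitsky [11] and by Hązła, Samorodnitsky and Sberlo [12]. For doubly transitive codes, and using only their performance on the erasure channel, they prove $A_w\le 2^{o(n)}2^{k-n}\binom nw$ when $|1-2w/n|\le 2^R-1$. The constant $2^R-1$ comes from their work, and we use Samorodnitsky's inequality throughout. Related questions on smoothing of codes are studied in [13].

### B. Our Contributions

Theorem 1 is the formula in the abstract. Its range contains all but an exponentially small fraction of the codewords. Theorem 2 shows that the range cannot be extended. In particular, the range can depend on the design channel and on the target reliability, and not only on the rate.

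The proof has two parts. First, we locate the threshold of the dual weight enumerating function (Theorem 3). This needs a sharp threshold along every polarization path of a general channel, together with a count of the light dual codewords. Second, we extract individual coefficients by Fourier inversion, using the many copies of a shorter polar code that a polar code contains.

Our results are asymptotic and concern polar codes whose frozen bits are zero. We give no formula for $A_w$ outside the stated range.

### C. Notations

Logarithms written $\log$ are binary, $H$ is the binary entropy function, and $Q$ is the standard Gaussian tail. We write $|b|$ for Hamming weight and $A_X(\theta)=\sum_{b\in X}\theta^{|b|}$ for a set $X$ of vectors.

By $S\sim\lambda$ we mean a random set that contains each coordinate independently with probability $\lambda$. For a subspace $D$, let $D[S]$ consist of its words supported in $S$, and put
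$$\nu_D(\lambda)=\mathbb E_{S\sim\lambda}\dim D[S].$$
The letter $\kappa$ denotes a positive constant that may change from line to line.

## II. Polar Codes and Their Duals

In this section we fix the class of codes and collect the known results that we use.

Let $W$ be a binary memoryless symmetric (BMS) channel with $0<I(W)<1$. Its *soft output* is $M=\Pr(0\mid Y)-\Pr(1\mid Y)$ under a uniform input. Put
$$\chi(W)=\mathbb E M^2,\qquad Z(W)=\mathbb E\sqrt{1-M^2},\qquad y(W)=-\ln Z(W).$$
Thus $\chi=1-\epsilon$ for $\mathrm{BEC}(\epsilon)$, and $\chi=(1-2\epsilon)^2$ for $\mathrm{BSC}(\epsilon)$.

We identify a row index with its binary expansion $p$, called a *path*, and write $\bar p$ for its complement. The bit channel $W_p$ is obtained by applying the minus transform for each 0 and the plus transform for each 1, from left to right. Write $y_p=y(W_p)$.

Arıkan's relations are $Z(W_1)=Z^2$ and $Z\le Z(W_0)\le 2Z-Z^2$. Since $\ln(2-e^{-y})\le 1-e^{-y}\le 2y/(2+y)$, they give
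$$y_{p1}=2y_p,\qquad \max\Big\{y_p-1,\ \frac{y_p^2}{2+y_p}\Big\}\le y_{p0}\le y_p. \tag{1}$$
We also use the standard relations
$$\chi(W_{p0})=\chi(W_p)^2,\qquad \chi(W_{p1})\ge\chi(W_p),\qquad \chi/2\le 1-Z\le\chi\le 1-Z^2. \tag{2}$$

The rows $g_p$ of the polar transformation matrix and their dual basis $h_p$ are given by $g_\emptyset=h_\emptyset=(1)$ and
$$g_{p0}=(g_p,0),\quad g_{p1}=(g_p,g_p),\qquad h_{p0}=(h_p,h_p),\quad h_{p1}=(0,h_p). \tag{3}$$
The coordinatewise product of $g_p$ and $g_q$ is $g_{p\wedge q}$, and $|g_p|=2^{|p|}$. The vector $h_p$ is the evaluation of a monomial of degree $|p|$, and $h_{pq}=h_q\otimes h_p$.

**Definition 1.** Let $n=2^m$. A *polar code for $W$ with threshold $T$* is $C=\operatorname{span}\{g_p:p\in\mathcal A\}$, where $y_p\ge T$ on $\mathcal A\subseteq\{0,1\}^m$ and $y_p\le T$ on its complement $\mathcal F$. Ties are broken so that $\mathcal A$ is closed under changing a 0 into a 1. This is possible because such a change upgrades the bit channel.

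A sequence of such codes with $m\to\infty$ has *type* $(W,R,\beta)$ if
$$T\ge\ln 2,\qquad k/n\to R>0,\qquad (\log T)/m\to\beta.$$
We write $\rho=R/I(W)$.

**Proposition 1** ([14, Theorem 3], with [1] for infinite $\tau$)**.** If $T\ge\ln2$ and $(2\log T-m)/\sqrt m\to\tau\in[-\infty,\infty]$, then $k/n\to Q(\tau)I(W)$.

Hence for a sequence of type $(W,R,\beta)$, the limit $\tau$ exists and $Q(\tau)=\rho$. We always have $\beta\le1/2$, with equality if $R<I(W)$. Changing $m$ and $\log T$ by $O(\log m)$ preserves the type.

Let $D=C^\perp$ and $B(\theta)=A_D(\theta)$. For every $a\le m$,
$$D=\bigoplus_{p\in\{0,1\}^a}D_p\otimes h_p,\qquad D_p=\operatorname{span}\{h_q:pq\in\mathcal F\}. \tag{4}$$
For fixed $p$, the codes $D_p$ are duals of polar codes for $W_p$ with the same $\rho$ and $\beta$.

Let $C_\ell$ be the polar code of length $n/2^\ell$ with information set $\{p:y_p>T+\ell\}$. By (1), every extension of such a path lies in $\mathcal A$. So by (4),
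$$C\supseteq C_\ell\oplus\dots\oplus C_\ell\qquad(2^\ell\text{ copies}). \tag{5}$$

**Proposition 2.** The following are known.

(a) (MacWilliams identity.) If $E$ is a subspace and $0\le\theta\le1$, then $A_{z+E}(\theta)\le A_E(\theta)$ for every $z$.

(b) ([11, Proposition 1.3].) For such $E$ and $\theta$, we have $\log A_E(\theta)\le\nu_E(\log(1+\theta))$.

(c) ([15], [16].) Fix $0<\Lambda<\rho'<1$. For large $m$, every Reed–Muller code $E$ of length $2^m$ and rate at most $1-\rho'$ satisfies $\Pr_{S\sim\Lambda}(E[S]\ne0)\le\exp(-2^{m/5})$.

(d) (Wei [17].) A subcode of $\mathrm{RM}(a-j,a)$ supported on at most $2^{j+r}$ coordinates has dimension at most $\sum_{i\le r}\binom{j+r}{i}$.

(e) (Griffiths inequalities [18].) For a subspace $E$, let $\Psi=\sum_{b\in E}\prod_i\theta_i^{b_i}$ with all $\theta_i\in[0,1]$. Write $\Psi=\Psi|_{\theta_i=0}\,(1+\theta_i\xi_i)$. Then $\xi_i\in[0,1]$, and $\xi_i$ is nondecreasing in every $\theta_j$.

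For (c), take the largest such code. Its block erasure threshold tends to $\rho'$ by [15], and its distance is $d=2^{m/2-O(\sqrt m)}$. A fixed amount below the threshold, the failure probability is $e^{-\Omega(d)}$ by [16].

In (e), $\xi_i$ is the mean of $(-1)^{c_i}$ under the ferromagnetic measure on $E^\perp$ proportional to $\prod_{j\ne i}(1+\theta_j(-1)^{c_j})$.

## III. The Main Theorems

Let $t$ be the number of unordered pairs $\{p,\bar p\}$ contained in $\mathcal A$. It can be found in one pass over the information set. Put
$$\theta^*=\min\big\{2^R-1,\ \chi(W)^{1/(1-\beta)}\big\}.$$

**Theorem 1.** Consider polar codes of type $(W,R,\beta)$, and let $0<\theta_0<\theta^*$. There is $\kappa>0$ such that, uniformly over even $w$ with $|1-2w/n|\le\theta_0$,
$$A_w=\Big(1+(-1)^{w/2}2^{-t}+O(n^{-\kappa})\Big)\,2^{k-n+1}\binom nw .$$
For large $n$ all weights are even, and if $t=0$ they are all divisible by 4.

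**Theorem 2.** Consider polar codes of type $(W,R,\beta)$, one for each large $m$, and let $\theta_0>\theta^*$. There is $\kappa>0$ such that for infinitely many $n$, some $w$ with $|1-2w/n|\le\theta_0$ satisfies
$$A_w\ge 2^{n^\kappa}\,2^{k-n}\binom nw .$$

Both theorems rest on the following result about the dual code.

**Theorem 3.** For polar codes of type $(W,R,\beta)$:

(a) if $0<\theta<2^R-1$, then $\log B(\theta)=o(n)$;

(b) if $0<\theta<\theta^*$, then $B(\theta)=1+O(n^{-\kappa})$.

**Example 1.** Let $W=\mathrm{BEC}(1/2)$. If we select the paths with $Z(W_p)\le n^{-2}$, then $R=1/2$, $\beta=0$ and $\theta^*=\sqrt2-1$. The formula holds for $0.293\le w/n\le0.707$.

If we instead select the best $\lfloor 0.4n\rfloor$ paths, then $\beta=1/2$. Now $2^R-1\approx0.32$ but $\chi^2=1/4$. The channel sets the limit, and the endpoints of the range are $3/8$ and $5/8$.

## IV. The Dual Code on a Random Set of Coordinates

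In this section we bound $\nu_D(\lambda)$. We first treat the case where $\lambda$ is small compared with the quality of the channel. We then reduce codes with a constant threshold to that case.

### A. Postponing Erasures

Let $X$ be uniform on $\mathbb F_2^n$, and let $Y$ be its image under a BMS channel $V$. Let $u=(h_p\cdot X)_{p\in\mathcal F}$, and define
$$\mathcal L_D(V,\lambda)=\mathbb E_{S\sim\lambda}\,I(u;Y_S).$$
Part (a) of the next lemma is a form of the known more-capable and less-noisy comparisons with the erasure channel [19], [20].

**Lemma 1.**

(a) $\nu_D(\lambda I(V))\le\mathcal L_D(V,\lambda)\le\nu_D(\lambda\chi(V))$.

(b) $\mathcal L_D(V,\lambda)\le\mathcal L_{D_0}(V_0,\lambda)+\mathcal L_{D_1}(V_1,\lambda)$.

*Proof.* (a) Absorbing the erasures into $V$, we may take $\lambda=1$. For an erasure channel of capacity $x$, we have $I(u;Y)=\nu_D(x)$. We replace $V$ by this channel one coordinate at a time.

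Let $O$ denote the outputs other than $Y_i$, and let $M'$ be the soft value of $X_i$ given $(u,O)$. Write $1-H(\frac{1-z}2)=\sum_{j\ge1}\alpha_jz^{2j}$, where $\alpha_j>0$ and $\sum\alpha_j=1$. Since $Y_i$ is independent of $O$,
$$I(u;Y_i\mid O)=\sum_j\alpha_j\,\mathbb E M^{2j}\,\mathbb E M'^{2j}.$$
For the erasure channel, this equals $x\sum_j\alpha_j\mathbb E M'^{2j}$. Both moment sequences are nonincreasing. So Chebyshev's sum inequality gives the lower bound with $x=I(V)$, and $\mathbb EM^{2j}\le\chi(V)$ gives the upper bound.

(b) We have $I(u;Y_S)=|S|I(V)-I(X;Y_S\mid u)$. This is supermodular in $S$, because the outputs are independent given $X$. Hence its mean does not decrease if we erase coordinates $2s$ and $2s+1$ together rather than independently.

Put $X'_s=X_{2s}+X_{2s+1}$ and $X''_s=X_{2s+1}$. Then $u=(u',u'')$, where $u'$ consists of the checks of $D_0$ on $X'$, and $u''$ consists of the checks of $D_1$ on $X''$. By the chain rule,
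$$I(u;Y_S)\le I(u';Y_S)+I(u'';Y_S,X').$$
Under paired erasures, the means of these two terms are the two terms in (b). ∎

Take $V$ to be the erasure channel of capacity $\lambda_0/\lambda$, and use the parameter $\lambda^2/\lambda_0$ in Lemma 1. This gives
$$\nu_D(\lambda)\le\nu_{D_0}(\lambda_0)+\nu_{D_1}(\lambda_1)\quad\text{if }\lambda_0+\lambda_1=2\lambda\text{ and }0<\lambda^2\le\lambda_0\le\lambda. \tag{6}$$

### B. Reduction to Reed–Muller Codes

**Lemma 2.** Consider polar codes of type $(W,R,\beta)$. Suppose that $0<\lambda<\Lambda<\rho$, that $1/(1-\beta)<\gamma\le3$, and that
$$\frac{\lambda}{\Lambda-\lambda}\le10^{-6}\,y(W)^\gamma .$$
Then $\nu_D(\lambda)=O(n^{-\kappa})$.

*Proof.* Define
$$s_\emptyset=\frac\lambda{\Lambda-\lambda},\qquad s_{p1}=2s_p,\qquad s_{p0}=\frac{2s_p^2}{1+3s_p},\qquad \lambda_p=\frac{\Lambda s_p}{1+s_p}.$$
Direct calculation gives $\lambda_{p0}+\lambda_{p1}=2\lambda_p$ and $\lambda_p^2\le\lambda_{p0}\le\lambda_p$. So (6) applies at every node.

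Fix $1/(1-\beta)<\gamma_1<\gamma_2<\gamma$, and let $a^*=\lfloor m/\gamma_2\rfloor$. Grow a tree from the empty path, expanding $p$ whenever $y_p\le m+1$ and its depth is less than $a^*$. Then $\nu_D(\lambda)$ is at most the sum of $\nu_{D_p}(\lambda_p)$ over the leaves.

**Claim 1.** The sum of $\lambda_p$ over the nodes of depth $a$ is at most $m^{O(1)}2^{(1-\gamma)a}$.

Let $\Phi_p=s_p/y_p^\gamma$. By (1), we have $\Phi_{p1}=2^{1-\gamma}\Phi_p$ and
$$\frac{\Phi_{p0}}{\Phi_p}\le\min\Big\{\frac23\Big(1+\frac2{y_p}\Big)^3,\ 2\Phi_p(y_p+2)^3\Big\}.$$
If $\Phi_p\le10^{-6}$, this is at most $3/4$: use the first bound for $y_p\ge60$ and the second otherwise. So $\Phi$ decreases geometrically along every path, and it is at most $m^{-4}$ after $O(\log m)$ steps.

From then on, every expanded node satisfies $\Phi_{p0}+\Phi_{p1}\le(2^{1-\gamma}+O(1/m))\Phi_p$. For large $m$, all nodes of the tree have $y_p\le2m+2$, so $\lambda_p\le m^{O(1)}\Phi_p$. This proves Claim 1.

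Since $\dim D_p[S]\le|S|$, the leaves of depth $a^*$ contribute at most $m^{O(1)}2^{m-\gamma a^*}=O(n^{-\kappa})$. The lengths of the leaf codes sum to $n$, so the next claim finishes the proof.

**Claim 2.** Uniformly over the leaves $p$ of depth $a<a^*$, we have $\Pr_{S\sim\lambda_p}(D_p[S]\ne0)=n^{-\omega(1)}$.

Such a leaf has $y_p>m+1$, so (1) gives $y_{pq}>2^{|q|}$ for every extension $pq$ of length $m$. Hence the words of $D_p$ are polynomials of degree at most $\log T$ in $m-a$ variables.

Put $\ell=\lfloor(\gamma_1-1)a\rfloor$ if $a\ge\log^2m$, and $\ell=0$ otherwise. Split the variables into $\ell$ fiber variables and $m'=m-a-\ell=\Omega(m)$ base variables. By Claim 1, $2^\ell\lambda_p\le\Lambda$ for large $m$. So the projection $S'$ of $S$ to the base is an i.i.d. set of density at most $\Lambda$. Except with probability $2^m/m!$, every fiber contains at most $m$ points of $S$.

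Assume this last event, and let $0\ne b\in D_p[S]$. A nonzero function of weight at most $m$ on a fiber has degree at least $\ell-\log m$. So some fiber monomial of at least this degree has a nonzero coefficient in $b$. That coefficient is a polynomial in the base variables. It is supported in $S'$, and its degree is at most $r=\log T-\ell+\log m$.

By Proposition 2(c), it suffices to show that $\mathrm{RM}(\lfloor r\rfloor,m')$ has rate at most $1-\rho+o(1)$. Its rate is $1-Q((2r-m')/\sqrt{m'})+o(1)$, and
$$2r-m'=2\log T-m+(2-\gamma_1)a+O(\log^2m).$$

- If $\beta<1/2$, this is at most $-\Omega(m)$, because $a\le m/\gamma_1$ and $2/\gamma_1-1<1-2\beta$.
- If $\beta=1/2$, then $\gamma_1>2$. For $a\le m^{2/3}$ we have $m'\sim m$, and the rate is at most $1-Q(\tau)+o(1)=1-\rho+o(1)$. For larger $a$, the rate tends to 0.

This proves Claim 2. ∎

### C. A Sharp Threshold Along Every Path

The next lemma compares a variance with a sum of influences, as is done for Reed–Muller codes in [21]. Here we gain a constant factor at every minus step.

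**Lemma 3.** Let $V$ be $W$ followed by erasure with probability $1-\lambda$. Suppose that $p$ has $J$ zeros, and that $y(W_q)\le y^*$ for every prefix $q$ of $p$, including $p$ itself. With $\eta=e^{-2y^*}/8$,
$$\chi(V_p)\le 2e^{2y^*}\lambda^{(1+\eta)^J}\,y(W_p).$$

*Proof.* Let $p$ have length $a$, and transmit the zero word. The soft output $M$ of $V_p$ is computed on a binary tree from $2^a$ independent leaf messages. A minus step maps $(M_1,M_2)$ to $M_1M_2$, and a plus step maps it to $(M_1+M_2)/(1+M_1M_2)$. Both maps are monotone in each argument when the other is fixed.

Let $\iota_j$ be the sum, over the nodes $v$ of level $j$, of the expected variance of $M$ given all level-$j$ messages except the one at $v$. The leaves form level 0. Put $\varphi(\lambda)=\chi(V_p)$. Channel symmetry gives $\mathbb EM=\mathbb EM^2$, so $\iota_a=\varphi(1-\varphi)$.

Let $M^{(i)}$ be the root message when leaf $i$ is erased. Then
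$$\lambda\varphi'(\lambda)=\sum_i\big(\mathbb EM^2-\mathbb E(M^{(i)})^2\big)=\sum_i\mathbb E(M-M^{(i)})^2\ge\iota_0 .$$
The second equality is the orthogonality of conditional expectations, which carries over to the zero word by symmetry. The inequality holds because $M^{(i)}$ does not depend on leaf $i$.

Now fix a node of level $j$ and all other messages of that level. Then $M=f(M_1,M_2)$ is a symmetric function of the messages of its two children. Take independent copies $M_1',M_2'$, and put $d(x)=f(M_1,x)-f(M_1',x)$. The two children together contribute $\mathbb E\,d(M_2)^2$ to $\iota_{j-1}$, while the Hoeffding decomposition gives
$$\operatorname{Var}f=\mathbb E\,d(M_2)^2-\tfrac14\,\mathbb E\big(d(M_2)-d(M_2')\big)^2 .$$
Hence $\iota_{j-1}\ge\iota_j$ at every step.

At a minus step, $f$ is a monotone function of $M_1M_2$. So $d(M_2)d(M_2')\le0$ whenever $M_2M_2'\le0$. Let $V_q$ be the channel of the children. Given $M_2$, this event has probability at least the error probability of $V_q$, which is at least $Z(W_q)^2/4\ge2\eta$. Therefore
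$$\mathbb E\big(d(M_2)-d(M_2')\big)^2\ge4\eta\,\mathbb E\,d(M_2)^2,$$
and so $\iota_{j-1}\ge(1+\eta)\iota_j$.

We conclude that $\lambda\varphi'\ge(1+\eta)^J\varphi(1-\varphi)$. Integrating from $\lambda$ to 1 gives
$$\varphi(\lambda)\le\lambda^{(1+\eta)^J}\frac{\chi(W_p)}{1-\chi(W_p)},$$
and (2) completes the proof. ∎

For $0<x<1$, define
$$U_a(x)=\operatorname{span}\{h_p:\ p\in\{0,1\}^a,\ 1-Z(W_p)\le x\}.$$

**Proposition 3.** If $0<x<1$ and $0<\theta<2^{I(W)}-1$, then $A_{U_a(x)}(\theta)\to1$ as $a\to\infty$.

*Proof.* We may assume $x\ge1/2$. Then $D=U_a(x)$ is the dual of a polar code with a constant threshold, so $\rho=1$ and $\beta=0$. Choose $\lambda<\Lambda<1$ with $\log(1+\theta)\le\lambda^2I(W)$, and let $V$ be as in Lemma 3.

Grow a tree, stopping at $p$ as soon as $y(W_p)>y^*$ or $p$ has $J$ zeros. The tree is finite, because every 1 doubles $y$. By Proposition 2(b) and Lemma 1,
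$$\log A_D(\theta)\le\mathcal L_D(V,\lambda)\le\sum_{\text{leaves }p}\nu_{D_p}\big(\lambda\chi(V_p)\big).$$

Choose $y^*>10^6/(\Lambda-\lambda)$, and then choose $J$ large. Every leaf now satisfies
$$\frac{\chi(V_p)}{\Lambda-\lambda}<10^{-6}\,y(W_p).$$
This is immediate if $y(W_p)>y^*$, and it follows from Lemma 3 otherwise. The inequality is strict, so Lemma 2 applies to each leaf with some $\gamma>1$ close to 1. Each of the finitely many terms tends to 0. ∎

## V. The Weight Enumerating Function of the Dual Code

In this section we prove Theorem 3. We begin by sharpening Proposition 3 for small $x$. This is where $\chi=\chi(W)$ enters the threshold.

### A. Counting Light Dual Codewords

**Proposition 4.** Let $\gamma>1$, $0<x_1<1$ and $0<\theta<\min\{2^{I(W)}-1,\chi^\gamma\}$. Then
$$\sup_{0<x\le x_1}x^{-\gamma}\big(A_{U_a(x)}(\theta)-1\big)\to0\qquad\text{as }a\to\infty.$$

*Proof.* Choose $\sigma<1$ such that $\vartheta=\theta/\sigma$ satisfies $\vartheta<2^{I(W)}-1$ and $\vartheta\le\sigma\chi^\gamma$.

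If $U_a(x)\neq0$, let $j$ be the least number of zeros among its generating paths. Then $U_a(x)\subseteq\mathrm{RM}(a-j,a)$, and its minimum distance is $d=d_a(x)=2^j$. By (2),
$$\chi^d\le2x. \tag{7}$$
Proposition 3 shows that $d_a(x)\ge d_a(x_1)\to\infty$.

Put $x'=1-\sqrt{1-x}$. Since $\gamma>1$, we can fix $0<x_0\le x_1^2$ and $\epsilon\in(0,1)$ such that $2x'^\gamma\le(1-\epsilon)x^\gamma$ for $x\le x_0$. Then fix $a_1$ such that, for all $a\ge a_1$,
$$2^\gamma\sigma^{d_a(x_1)}\le\epsilon\qquad\text{and}\qquad A_{U_a(x_1)}(\vartheta)-1\le\epsilon x_0^\gamma.$$

Cut each word into consecutive blocks of length $2^{a_1}$, and call the set of its nonzero blocks its *shadow*. Let $F_a(x)$ be the sum, over all nonempty shadows occurring in $U_a(x)$, of the largest value of $\vartheta^{|b|}$ among the words with that shadow.

**Claim 3.** $F_a(x)\le\epsilon x^\gamma$ for all $a\ge a_1$ and $x\le x_1$.

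For $a=a_1$, (7) gives $F_a(x)\le\vartheta^d\le\sigma^d(2x)^\gamma\le\epsilon x^\gamma$. For $x\ge x_0$, the claim follows from the choice of $a_1$.

Now let $x<x_0$ and $(b',b'')\in U_{a+1}(x)$. By (3) and Arıkan's relations, $b'\in U_a(\sqrt x)$ and $b'+b''\in U_a(x')$. So both halves lie in $U_a(\sqrt x)$. If one half is zero, then the other lies in $U_a(x')$. By induction,
$$F_{a+1}(x)\le2F_a(x')+F_a(\sqrt x)^2\le\epsilon(1-\epsilon)x^\gamma+\epsilon^2x^\gamma=\epsilon x^\gamma .$$
This proves Claim 3.

Fix $K$ with $\sigma^K\le\chi^\gamma$. By (7), the words of weight above $Kd$ contribute to $A_{U_a(x)}(\theta)$ at most
$$\sigma^{Kd}\big(A_{U_a(x_1)}(\vartheta)-1\big)\le(2x)^\gamma\cdot o(1).$$

The shadow of a word of weight at most $Kd$ covers at most $2^{a_1}Kd=O(d)$ coordinates. By Proposition 2(d), only $2^{(\log d)^{O(1)}}$ words share such a shadow. So the nonzero words of weight at most $Kd$ contribute at most
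$$2^{(\log d)^{O(1)}}\sigma^dF_a(x)=o(1)\,x^\gamma .$$
Both estimates are uniform in $x$. ∎

### B. Proof of Theorem 3

Let $\theta<2^R-1$. Choose $\theta<\theta'<\theta_1<2^{I(W)}-1$ and $\lambda,\Lambda$ such that
$$\alpha:=\frac{\ln(1+\theta')}{\ln(1+\theta_1)}<\lambda<\Lambda<\rho .$$
Choose $y^*$ with $\lambda/(\Lambda-\lambda)\le10^{-6}(y^*)^3$.

Let $a$ be a large constant, and cut the coordinates into $n'=n/2^a$ blocks. Call $p\in\{0,1\}^a$ *good* if $y_p>y^*$, and *bad* otherwise. Let $U$ be the span of $h_p$ over the bad paths. By Proposition 3, $\eta:=\ln A_U(\theta_1)$ tends to 0 as $a$ grows.

We first record a general inequality. Let $E\subseteq\mathbb F_2^n$ and $U'\subseteq\mathbb F_2^{2^a}$ be subspaces. Let $\bar E$ be the image of $E$ when every block is reduced modulo $U'$. Then
$$A_E(\theta)\le A_{E\cap U'^{n'}}(\theta)\sum_{\bar b\in\bar E}\ \prod_{s:\,\bar b_s\ne0}A_{\bar b_s}(\theta). \tag{8}$$
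To see this, fix $\bar b$ and the contents of the blocks with $\bar b_s\ne0$. The compatible words of $E$, if there are any, form a coset of a subspace of $E\cap U'^{n'}$ that vanishes on those blocks. Now apply Proposition 2(a) to the remaining blocks.

Take $E=D$ and $U'=U$, and define
$$G(z_1,\dots,z_{n'})=\sum_{\bar b\in\bar D}\ \prod_{s}\frac{A_{\bar b_s}(z_s)}{A_U(z_s)},\qquad z_s\in[0,1].$$
For a nonzero coset $v$ and large $a$, we have $A_v(\theta)\le(\theta/\theta')A_v(\theta')\le A_v(\theta')/A_U(\theta')$. Hence
$$B(\theta)\le G(\theta',\dots,\theta')\,A_{D\cap U^{n'}}(\theta). \tag{9}$$

The next claim is a version of Samorodnitsky's inequality for blocks.

**Claim 4.** For large $a$, $\ \log G(\theta',\dots,\theta')\le\sum_{p\text{ good}}\nu_{D_p}(\lambda)$.

Fix all arguments of $G$ except one, called $z$. Up to a positive constant, $G$ equals $P(z)/A_U(z)$, where $P(z)=\sum_v\omega_vA_v(z)$ with $\omega_0=1$ and $\omega_v\ge0$. This ratio is 1 at $z=0$, and it is $\Gamma=\sum_v\omega_v$ at $z=1$. We show that
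$$P(\theta')/A_U(\theta')\le\Gamma^\lambda . \tag{10}$$

Apply Proposition 2(e) to $D+U^{n'}$. Summing over the coordinates $i$ of the block, we get
$$(1+z)\frac{d}{dz}\ln P=\sum_i\frac{(1+z)\xi_i}{1+z\xi_i},$$
which is nondecreasing in $z$. So $\ln P$ is convex in $\ln(1+z)$, and it vanishes at $z=0$. Together with Proposition 2(a), this gives
$$\ln P(\theta')\le\alpha\ln P(\theta_1)\le\alpha(\eta+\ln\Gamma).$$

If $\ln\Gamma\ge\sqrt\eta$, the right side is at most $\alpha(1+\sqrt\eta)\ln\Gamma$. Otherwise we use $\theta'/\theta_1\le\alpha$ to obtain
$$\frac{P(\theta')}{A_U(\theta')}\le1+\frac{\theta'}{\theta_1}e^\eta(\Gamma-1)\le1+\alpha e^{\eta+\sqrt\eta}\ln\Gamma .$$
In both cases (10) holds once $\eta$ is small.

Applying (10) to each block in turn gives $\log G(\theta',\dots,\theta')\le\mathbb E_{S\sim\lambda}\log G(\mathbf 1_S)$. By (4), $G(\mathbf 1_S)=\prod_{p\text{ good}}|D_p[S]|$. This proves Claim 4.

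Lemma 2 with $\gamma=3$ applies to every good path. So the first factor in (9) is $1+O(n^{-\kappa})$. The second factor is at most $A_U(\theta)^{n'}\le e^{\eta n}$. Since $\eta$ can be made arbitrarily small, part (a) follows.

For part (b), choose $\gamma\in(1/(1-\beta),3]$ with $\theta<\chi^\gamma$. For a bad path $p$, put $x_p=1-Z(W_p)$ and $\theta_p=A_{U_a(x_p)}(\theta)-1$. Remove the bad paths from $U$ one at a time, in decreasing order of $x_p$, and apply (8) at each removal. When $p$ is removed, the quotient code is $D_p$, and the only nonzero coset lies in $U_a(x_p)\setminus\{0\}$. Therefore
$$\log A_{D\cap U^{n'}}(\theta)\le\sum_{p\text{ bad}}\log A_{D_p}(\theta_p)\le\sum_{p\text{ bad}}\nu_{D_p}\big(\log(1+\theta_p)\big).$$

By Proposition 4, $\theta_p\le\epsilon_ax_p^\gamma\le\epsilon_a\min\{1,y_p^\gamma\}$ for all bad $p$, where $\epsilon_a\to0$. So for a large fixed $a$, Lemma 2 applies to every term. The sum is $O(n^{-\kappa})$, and (9) gives part (b). ∎

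## VI. From the Dual Code to Individual Weights

In this section we prove Theorem 1. For a coset $\mathcal K$ of a linear code and $\theta=1-2\delta\ge0$, define
$$\psi_{\mathcal K}(\phi)=\mathbb E_{c\in\mathcal K}\Big[e(\phi|c|)\prod_i\big(1+\theta(-1)^{c_i}\big)\Big],\qquad e(\phi)=\exp(2\pi\sqrt{-1}\,\phi).$$
The MacWilliams identity controls $\psi$ near $\phi=0$. Elsewhere we need cancellation.

### A. A Bound for All Cosets

The proof below uses Gowers's iterated Cauchy–Schwarz inequality [22], and a simple case of the principle that random restrictions preserve multilinear forms [23].

**Lemma 4.** Fix $0<\theta_0<\theta_1<1$. There are positive constants $\phi_0<1/8$, $\epsilon$, $\eta_0$ and $N_0$ with the following property. Let $C$ be any linear code of length $N\ge N_0$ with $A_{C^\perp}(\theta_1)=1+\eta$, where $\eta\le\eta_0$. Let $\mathcal K$ be a coset of $C$, and let $0\le\theta\le\theta_0$.

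(a) If $|\phi|\le\phi_0$, then $\psi_{\mathcal K}(\phi)=(1-\delta+\delta e(\phi))^N(1+\xi)$ with $|\xi|\le\eta$.

(b) Let $j_0\in\{2,3\}$, and suppose that some $j_0$ codewords have a coordinatewise product of odd weight. Then $|\psi_{\mathcal K}(\phi)|\le1-\epsilon$ whenever $\phi$ is at distance at least $\phi_0$ from $2^{1-j_0}\mathbb Z$.

*Proof.* (a) For $\mathcal K=z+C$, the MacWilliams identity gives
$$\psi(\phi)=(1-\delta+\delta e(\phi))^N\sum_{b\in C^\perp}(-1)^{b\cdot z}\Big(\frac{1-\delta-\delta e(\phi)}{1-\delta+\delta e(\phi)}\Big)^{|b|}.$$
If $\phi_0$ is small, the fraction has modulus at most $\theta_1$.

(b) Call a set $S$ *free* if $C^\perp[S]=0$. By the union bound, an i.i.d. set of density at most $\theta_1$ is free with probability at least $1-\eta$. Let $C_S$ and $\mathcal K_S$ consist of the words that vanish on $S$.

We have $\prod_i(1+\theta(-1)^{c_i})=\mathbb E_{S\sim\theta}\,2^{|S|}\mathbf 1\{c_S=0\}$. For free $S$, the event $c_S=0$ has probability $2^{-|S|}$. So the triangle inequality, together with $\psi(0)\le1+\eta$, gives
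$$|\psi(\phi)|\le1+\eta-\mathbb E_{S\sim\theta}\Big[\mathbf 1\{S\text{ free}\}\Big(1-\big|\mathbb E_{c\in\mathcal K_S}e(\phi|c|)\big|\Big)\Big]. \tag{11}$$

Let $v_1,\dots,v_j$ be independent and uniform on subspaces $E_1,\dots,E_j$ of $C_S$. Applying Cauchy–Schwarz $j$ times gives
$$\big|\mathbb E_{c\in\mathcal K_S}e(\phi|c|)\big|^{2^j}\le\mathbb E\,e\Big(-2^{j-1}\phi\sum_i(-1)^{c_i}v_{1,i}\cdots v_{j,i}\Big). \tag{12}$$
The argument on the right is $\phi$ times the alternating sum of $|c+\sum_r\omega_rv_r|$ over $\omega\in\{0,1\}^j$.

Fix $K\ge4$ with $\theta_0+2/(K+1)\le\theta_1$. We consider three cases.

*Case 1: $\phi$ is an odd multiple of $2^{-j}$, where $j_0\le j<K$.* The multilinear form $\sum_iv_{1,i}\cdots v_{j,i}\bmod2$ is nonzero on $C$, since arguments may be repeated.

Draw $S_1\sim\theta_1$, and obtain $S$ by keeping each of its elements with probability $\theta/\theta_1$. If $S_1$ is free, extend it to an information set. The form is nonzero on some $j$-tuple $b_1,\dots,b_j$ from the corresponding systematic basis. With probability at least $(1-\theta_0/\theta_1)^j$, the set $S$ avoids the pivots of these vectors, and then they all lie in $C_S$.

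With $E_r=\{0,b_r\}$, the right side of (12) equals $1-2^{1-j}$. So (11) gives $|\psi(\phi)|\le1+\eta-\epsilon_1$, where $\epsilon_1>0$ depends only on $\theta_0$ and $\theta_1$.

*Case 2: $\phi=\phi^*+\phi'$, with $\phi^*$ as in Case 1 and $|\phi'|\le\epsilon_2/\sqrt N$.* By Cauchy–Schwarz and part (a),
$$\big|e(-\phi'\delta N)\psi(\phi)-\psi(\phi^*)\big|^2\le2\psi(0)\operatorname{Re}\big(\psi(0)-e(-\phi'\delta N)\psi(\phi')\big)=O(\epsilon_2^2+\eta).$$
For small $\epsilon_2$ and $\eta_0$, we get $|\psi(\phi)|\le1-\epsilon_1/2$.

*Case 3: $\phi$ is at distance at least $\epsilon_2/\sqrt N$ from $2^{1-K}\mathbb Z$.* Assign each coordinate outside $S$ to one of $P_0,\dots,P_K$, uniformly and independently. With probability at least $1/2$, the $K$ sets $S\cup P_0\cup P_r$ are all free and $|P_0|\ge(1-\theta_0)N/(2K+2)$.

In that event, take $E_r=C_{S\cup P_r}$ for $1\le r\le K$. The product $v_1\cdots v_K$ vanishes outside $P_0$, and each of $c,v_1,\dots,v_K$ is uniform on $P_0$. So the right side of (12) equals
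$$\big(1-2^{-K}+2^{-K}\cos(2^K\pi\phi)\big)^{|P_0|},$$
which is bounded away from 1. So (11) again gives a constant gap when $\eta_0$ is small.

For large $N$, these cases cover every $\phi$ in the statement. ∎

### B. Proof of Theorem 1

A path with at most one 1 contains a run of at least $(m-1)/2$ zeros. By (1) and (2), it is frozen when $m$ is large. So every information row has weight divisible by 4.

The all-one word lies in $C$, so $A_w=A_{n-w}$, and we may assume $w\le n/2$. Put $\delta=w/n$, and fix $\theta_1\in(\theta_0,\theta^*)$.

**Claim 5.** The inner product has rank $2t$ on $C$, and $\mathbb E_{c\in C}\,e(|c|/4)=2^{-t}$.

The map $c\mapsto|c|/2\bmod2$ is a quadratic form whose bilinear form is the inner product. We have $g_p\cdot g_q=1$ exactly when $q\le\bar p$ coordinatewise. Since $\mathcal A$ is closed upwards, the information rows with $\bar p\notin\mathcal A$ lie in the radical, and the form vanishes on their span.

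On the other $2t$ paths, the matrix $(g_p\cdot g_{\bar q})$ is unitriangular. Those that begin with 1 span a $t$-dimensional space on which the form vanishes. So the form is equivalent to $z_1z_2+\dots+z_{2t-1}z_{2t}$. This proves Claim 5, and also the divisibility statements of the theorem.

Let $\ell=\lceil2\log m\rceil$ and $L=2^\ell$. The codes $C_\ell$ in (5) have type $(W,R,\beta)$. By Theorem 3, Lemma 4 applies to both $C$ and $C_\ell$, with $\eta=O(n^{-\kappa})$.

**Claim 6.** For large $m$, some three words of $C_\ell$ have a product of odd weight.

Choose a constant $a$ with $y_{1^a}\ge4$, and then a constant $b\ge1$ with $y_{0^a1^{2b}}\ge4$. Truncate the following strings to length $m-\ell$:
$$0^a\,1^{2b}\,011011\cdots,\qquad 1^a(01)^b\,101101\cdots,\qquad 1^a(10)^b\,110110\cdots .$$
They have no common 1, so the product of their rows has weight 1. After the initial segment that gives $y\ge4$, all zeros are isolated. By (1), $y-2$ then at least doubles from each 1 to the next. So each path ends with $y=\Omega(2^{2(m-\ell)/3})>T+\ell$. This proves Claim 6.

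Let $C''\subseteq C$ be the polar code of length $n$ with information set $\{p:y_p\ge L^3(T+2m)\}$. It also has type $(W,R,\beta)$.

**Claim 7.** If $m$ is large and $C_\ell$ is self-orthogonal, then $e(|c|/4)$ is constant on each coset of $C''$ in $C$.

By the proof of Claim 5, it suffices to show that no information path of $C''$ has its complement in $\mathcal A$. Suppose that $pq$ is such a path, where $q$ has length $\ell$.

Then $y_p\ge L^2(T+2m)$, so $p$ has at least $2\ell$ ones. Let $r$ be obtained from $p$ by changing its last $2\ell$ ones into zeros. By (1),
$$y_r\ge L^{-2}y_p-m>T+\ell .$$
From the first changed position onwards, $\bar r$ consists of ones, while $\bar p$ has $2\ell$ zeros. So (1) also gives
$$y_{\bar r}\ge L^2y_{\bar p}\ge L\,y_{\bar p\bar q}\ge LT>T+\ell .$$
Thus $g_r$ and $g_{\bar r}$ both lie in $C_\ell$. But $g_r\cdot g_{\bar r}=1$, a contradiction. This proves Claim 7.

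We can now finish the proof. Fourier inversion gives
$$2^{n-k}A_w\,\delta^w(1-\delta)^{n-w}=\int_0^1\psi_C(\phi)e(-w\phi)\,d\phi . \tag{13}$$
For even $w$, the integrand has period $1/2$. Let $\Pi=\binom nw\delta^w(1-\delta)^{n-w}$, so that $\Pi=\Theta(n^{-1/2})$. We have $|1-\delta+\delta e(\phi)|^n\le e^{-\Omega(n\phi^2)}$ for $|\phi|\le1/2$. So by Lemma 4(a), the arcs of radius $\phi_0$ around 0 and $1/2$ each contribute $(1+O(n^{-\kappa}))\Pi$.

By (5), $\psi_C$ is an average of products of $L$ functions $\psi_{\mathcal K}$, where each $\mathcal K$ is a coset of $C_\ell$. Hence, wherever Lemma 4(b) applies to $C_\ell$,
$$|\psi_C(\phi)|\le(1-\epsilon)^L=n^{-\omega(1)}. \tag{14}$$

Suppose first that $C_\ell$ is not self-orthogonal. Then (14) holds outside the two arcs, with $j_0=2$. Moreover $2t\ge L$ by (5) and Claim 5, so $2^{-t}$ is absorbed by the error term.

Suppose next that $C_\ell$ is self-orthogonal. By Claim 6, (14) holds outside the four arcs around the multiples of $1/4$. Apply Lemma 4(a) to the cosets of $C''$, and use Claims 5 and 7. For $|\phi|\le\phi_0$, this gives
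$$\psi_C(\tfrac14+\phi)=(1-\delta+\delta e(\phi))^n\big(2^{-t}+O(n^{-\kappa})\big).$$
So the arcs around $1/4$ and $3/4$ each contribute $((-1)^{w/2}2^{-t}+O(n^{-\kappa}))\Pi$.

In both cases, the integral in (13) equals $2\big(1+(-1)^{w/2}2^{-t}+O(n^{-\kappa})\big)\Pi$. ∎

## VII. The Range Cannot Be Extended

In this section we prove Theorem 2. Each of the two terms in $\theta^*$ corresponds to a different obstruction.

*Case 1: $\theta^*=2^R-1$.* Here the excess comes from codewords that vanish on a block.

Let $r(\delta)=H(\delta)-1+R$ and $\delta_c=1-2^{R-1}$. Since $H(\delta)-\delta H'(\delta)=-\log(1-\delta)$, the tangent to $r$ at $\delta_c$ passes through the origin. Fix a constant $L=2^\ell\ge2$ with $1-2(1-1/L)\delta_c<\theta_0$. By strict concavity and continuity, some $\delta\in(\delta_c,1/2)$ satisfies
$$(1-1/L)\,r(\delta)>r\big((1-1/L)\delta\big).$$

Let $N=n/L$ and $w'=4\lceil\delta N/4\rceil$. By Theorem 1, $C_\ell$ has $2^{N(r(\delta)+o(1))}$ words of weight $w'$. In (5), place such words in $L-1$ blocks and zero in the last block. At $w=(L-1)w'$, this gives $A_w\ge2^{\Omega(n)}2^{k-n}\binom nw$.

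*Case 2: $\theta^*=\chi^{1/(1-\beta)}<2^R-1$.* Here the excess comes from parity checks of logarithmic weight.

Choose $\theta^*<\theta<\theta'<\min\{\theta_0,2^R-1\}$, and then $\mu$ with
$$\log(1/\theta)<\mu<\frac{\log(1/\chi)}{1-\beta}.$$
For large $j$, put $d=2^j$ and $m=\lfloor\mu d\rfloor$. By (1) and (2), every path that begins with $0^j$ has $y\le2n\chi^d<T$, and so it is frozen. By (4), $D$ contains the all-one word of each block of length $d$. Hence
$$B(\theta)\ge(1+\theta^d)^{n/d}\ge2^{n^\kappa}.$$

Put $\delta=(1-\theta)/2$ and $\delta'=(1-\theta')/2$. The MacWilliams identity reads
$$B(\theta)=\sum_w\frac{A_w}{2^{k-n}\binom nw}\cdot\binom nw\delta^w(1-\delta)^{n-w}.$$
Each term with $w\le\delta'n$ is at most $2^{-\Omega(n)}$ times the corresponding term of $B(\theta')$. By Theorem 3(a), these terms sum to $o(1)$. Since $A_w=A_{n-w}$, so do the terms with $w\ge(1-\delta')n$.

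The binomial probabilities sum to 1. So for some $w$ with $|1-2w/n|\le\theta'$, the ratio $A_w/(2^{k-n}\binom nw)$ is at least $B(\theta)-o(1)$. ∎

## VIII. Comparison with an Exact Computation

Our theorems make no claim at a fixed length. As an illustration, Table I compares the formula with the exact weight distribution of the $(128,64)$ code from the 5G standard, computed in [2]. This code is doubly even, so $t=0$ and the formula reads $2^{-62}\binom{128}w$.

**Table I.** The $(128,64)$ polar code.

| $w$ | exact $A_w$ | formula | ratio |
|---|---|---|---|
| 64 | $5.1943\times10^{18}$ | $5.1936\times10^{18}$ | 1.000 |
| 56 | $1.9204\times10^{18}$ | $1.9206\times10^{18}$ | 1.000 |
| 48 | $9.4102\times10^{16}$ | $9.4116\times10^{16}$ | 1.000 |
| 40 | $5.556\times10^{14}$ | $5.525\times10^{14}$ | 1.006 |
| 32 | $4.746\times10^{11}$ | $3.204\times10^{11}$ | 1.48 |

At rate $1/2$, the endpoint $|1-2w/n|=2^R-1$ falls at $w\approx37.5$, between the last two rows.

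## IX. Conclusion

For polar codes of any type $(W,R,\beta)$, we have found an asymptotically exact formula for the weight distribution in the range $|1-2w/n|\le\theta_0<\theta^*$, and we have shown that $\theta^*$ is best possible. Inside this range, the formula depends only on $n$, $k$ and the number of complementary pairs of information indices. Beyond it, either codewords that vanish on a block or short parity checks produce a superpolynomial excess at infinitely many lengths. Equally precise formulas outside the range, and for codes with dynamically frozen bits, remain open.
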